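# A short martingale proof of the local CLT for sample covariance matrices in ultra-high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two sample covariance test of Ding, Hu and Wang rests on a central limit theorem (CLT) for eigenvalue statistics in a short spectral window, when the dimension is polynomially larger than the sample size. We give a short, self-contained proof of this theorem. We pass from the deterministic equivalent of the resolvent to the resolvent itself by inserting one observation at a time. Along this sequence, the trace gives the optimal averaged local law and the log-determinant gives the CLT. The argument (i) imports no local law; (ii) uses no cumulant expansion, Green function comparison or Helffer–Sjöstrand formula; (iii) treats diagonal and non-diagonal population covariances alike. It covers all mesoscopic scales in the bulk, with or without subtraction of the sample mean.

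## 1 Introduction

Let $X=(x_1,\dots,x_n)$ be a $p\times n$ matrix with independent standardized entries, and let $\Sigma$ be a covariance matrix with eigenvalues $\sigma_1,\dots,\sigma_p$. Put
$$
N=\sqrt{pn},\qquad \phi=p/n,\qquad \mathcal Q=N^{-1}\Sigma^{1/2}XX^\top\Sigma^{1/2},
$$
and let $\lambda_1,\dots,\lambda_n$ be the $n$ largest eigenvalues of $\mathcal Q$. Their deterministic approximation is the deformed Marchenko–Pastur law [16, 21]. This is the probability measure $\varrho$ on $[0,\infty)$ whose Stieltjes transform $m=m(z)$ solves
$$
\frac1m=-z+\frac1N\sum_{i=1}^p\frac{\sigma_i}{1+\phi^{-1/2}\sigma_i m},\qquad z\in\mathbb C_+ . \tag{1.1}
$$
For a location $\gamma$, a bandwidth $\eta_0$ and a test function $g$, define
$$
\mathbb T(g)=\sum_{j=1}^n g\Big(\frac{\lambda_j-\gamma}{\eta_0}\Big),\qquad
\mathsf M(g)=n\int g\Big(\frac{t-\gamma}{\eta_0}\Big)\,\mathrm d\varrho(t).
$$
Ding, Hu and Wang [6] test the equality of two covariance matrices by comparing such statistics. Their main theorem, [6, Theorem 3.1], says that $\mathbb T(g)-\mathsf M(g)$ is asymptotically Gaussian, with a variance depending neither on $\Sigma$ nor on the law of the entries. The purpose of this paper is to prove that theorem simply.

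### 1.1 Some related results

On the global scale, Bai and Silverstein [1] proved the CLT for $p\asymp n$ by a martingale method. The regime $p/n\to\infty$ is treated in [4, 18].

On mesoscopic scales, the usual route is to establish a local law and feed it into a cumulant expansion. It is followed in [12] for Wigner matrices, in [14] for sample covariance matrices with $p\asymp n$, and in [8] for correlated matrices. Ding and Wang [7] followed it for $p\gg n$ and diagonal $\Sigma$. The proof in [6] extends the local laws of [7] to general $\Sigma$ by the comparison argument of [23], and then repeats the expansions for the mean and for all moments.

Recent proofs of local laws for sample covariance matrices use fluctuation averaging [10], the zig-zag method [15], or a continuous interpolation starting from the deterministic equivalent [24]. To our knowledge, the theorem of [6] has so far been proved only by the route of [6, 7].

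### 1.2 An overview of the method

Multiplying $\mathcal Q-z$ on both sides by $\Sigma^{-1/2}$ gives $N^{-1}\sum_jx_jx_j^\top-z\Sigma^{-1}$. We replace every $x_jx_j^\top/N$ by one well chosen complex scalar, and then put the observations back one by one. The proof has three components.

1. The trace of the inverse is a martingale up to a linear drift and small errors. A discrete Gronwall inequality gives the optimal averaged local law.
2. In the log-determinant the linear drift cancels. The statistic becomes a sum of centered quadratic forms, one for each observation.
3. Since $p\gg n$, the matrix $\Sigma^{-1}$ acts like a scalar between two resolvents. The resolvent identity then computes the variance as a telescoping sum.

The interpolation is not new. Cheng and Montanari [5] use a martingale interpolation of this kind, at a real regularization parameter, for ridge regression. Adding rank-one terms successively goes back to [16], and compensating for each by a shift is the idea of the barrier method [3]. Our first component is a discrete analogue of the stochastic characteristics of [13, 22]. In [13] these also yield a mesoscopic CLT, for Dyson Brownian motion. Row-by-row martingale expansions of log-determinants go back to Girko; see [17]. Poisson smoothing of the test function is used in [20]. Our contribution is to combine these ideas so that one sequence of matrices yields both the local law and the CLT.

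### 1.3 Organization of the paper

Section 2 constructs the interpolation, Section 3 states the theorem, and Section 4 contains closing comments. Appendix A gives the proof.

## 2 Methodology

Everything in this section is exact algebra. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $z=E+\mathrm i\eta$. Primes denote derivatives.

### 2.1 Construction of the interpolation

Let $T=\Sigma^{-1}$ and $\delta=\delta(z)=-zm(z)/N$. Since $\varrho$ is supported in $[0,\infty)$, we have $\operatorname{Im}\delta\le0$. Define
$$
K_k=\frac1N\sum_{j\le k}x_jx_j^\top+(n-k)\delta I-zT\quad(0\le k\le n),
$$
$$
R_k=\big(K_k-N^{-1}x_kx_k^\top\big)^{-1}=(K_{k-1}-\delta I)^{-1}\quad(1\le k\le n).
$$
These matrices are complex symmetric. The matrix $R_k$ is *predictable*, meaning that it depends only on $x_1,\dots,x_{k-1}$.

Put $h_k=(n-k)|\operatorname{Im}\delta|+\eta/\|\Sigma\|$. For $A=K_k^{-1}$ or $A=R_k$ we have $-\operatorname{Im}A^{-1}\ge h_kI$. This gives the Ward inequalities
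$$
h_kA^*A\le\operatorname{Im}A,\qquad \|A\|\le h_k^{-1},\qquad \|A\|_F^2\le h_k^{-1}\operatorname{Im}\operatorname{Tr}A. \tag{2.1}
$$

As $K_0=-z(T+\phi^{-1/2}mI)$, equation (1.1) is equivalent to
$$
N+\operatorname{Tr}K_0^{-1}=1/\delta. \tag{2.2}
$$
Taking the trace of $K_0K_0^{-1}=I$ now gives $\operatorname{Tr}TK_0^{-1}=nm-(p-n)/z$. Also $\operatorname{Tr}TK_n^{-1}=\operatorname{Tr}(\mathcal Q-z)^{-1}$. Hence
$$
\mathcal Y(z):=\sum_{j=1}^n\frac1{\lambda_j-z}-nm(z)=\operatorname{Tr}T(K_n^{-1}-K_0^{-1}). \tag{2.3}
$$

### 2.2 One step of the interpolation

Write
$$
\mathsf q_k(B)=x_k^\top Bx_k-\operatorname{Tr}B,\qquad \zeta_k=\delta\,\mathsf q_k(R_k),\qquad \xi_k=\zeta_k+\delta\operatorname{Tr}(R_k-K_0^{-1}).
$$
By (2.2), $N+x_k^\top R_kx_k=(1+\xi_k)/\delta$. The rank-one formulas for the inverse and the determinant give
$$
K_k^{-1}=R_k-\frac{\delta R_kx_kx_k^\top R_k}{1+\xi_k},\qquad K_{k-1}^{-1}=R_k(I+\delta R_k)^{-1}, \tag{2.4}
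$$
$$
\frac{\det K_k}{\det K_{k-1}}=\frac{1+\xi_k}{N\delta\,\det(I+\delta R_k)}. \tag{2.5}
$$
Where $|\xi_k|<1$ and $\|\delta R_k\|<1$, define
$$
\psi_k=\log(1+\xi_k)-\operatorname{Tr}\log(I+\delta R_k)+\delta\operatorname{Tr}K_0^{-1}.
$$
By (2.2), $(\log\delta+\delta\operatorname{Tr}K_0^{-1})'=\delta'\operatorname{Tr}K_0^{-1}$. So the logarithmic derivative of (2.5) is $\psi_k'-\delta'\operatorname{Tr}K_0^{-1}$. Since $K_k'=(n-k)\delta'I-T$, this says that
$$
\mathcal Y_k-\mathcal Y_{k-1}=-\psi_k',\qquad\text{where}\quad \mathcal Y_k:=\operatorname{Tr}\big[(T-(n-k)\delta'I)(K_k^{-1}-K_0^{-1})\big]. \tag{2.6}
$$
Note that $\mathcal Y_n=\mathcal Y$.

## 3 Theoretical guarantees

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $n$ is sufficiently large.

### 3.1 Some background in random matrix theory

**Assumption 3.1.**

1. $n^{\alpha}\lesssim p\lesssim n^{\bar\alpha}$ for constants $1<\alpha\le\bar\alpha$.
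2. The entries of $X$ are real and independent, with $\mathbb Ex_{ij}=0$, $\mathbb Ex_{ij}^2=1$ and $\mathbb E|x_{ij}|^q\le C_q$ for every $q$.
3. $\Sigma$ is deterministic, and $\sigma_i\asymp1$ uniformly in $i$.

Let $\gamma_-$ and $\gamma_+$ be the smallest and largest points of $\operatorname{supp}\varrho$, and let $\mathfrak m_j=p^{-1}\operatorname{Tr}\Sigma^j$. The next lemma contains all we need about $m$.

**Lemma 3.1.** *Suppose Assumption 3.1 holds and $\gamma_-+\kappa\le\gamma\le\gamma_+-\kappa$ for a constant $\kappa>0$. There is a constant $c_0>0$ such that, for $z\in\mathbb C_+$ with $|z-\gamma|\le c_0$,*
$$
|z|\asymp\phi^{1/2},\qquad |m|\lesssim1,\qquad |\delta|\asymp|\operatorname{Im}\delta|\asymp n^{-1},\qquad|\delta'|\lesssim n^{-1}.
$$

*Proof.* Put $\tilde\sigma_i=\phi^{-1/2}\sigma_i$. The imaginary part of (1.1) reads
$$
1-\frac1n\sum_{i=1}^p\Big|\frac{\tilde\sigma_im}{1+\tilde\sigma_im}\Big|^2=\frac{\eta|m|^2}{\operatorname{Im}m}>0. \tag{3.1}
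$$
Hence $|\tilde\sigma_im|\le\phi^{-1/2}|1+\tilde\sigma_im|$ for some $i$, which gives $|m|\lesssim1$ on all of $\mathbb C_+$. Expanding (1.1), with $\tilde z=z-\phi^{1/2}\mathfrak m_1$, we get
$$
\mathfrak m_2m^2+\tilde zm+1=O(\phi^{-1/2}). \tag{3.2}
$$

Since $m$ is bounded, $\varrho$ has density $\pi^{-1}\operatorname{Im}m(E+\mathrm i0)$. Where this is positive, (3.1) gives $\mathfrak m_2|m|^2=1+O(\phi^{-1/2})$, and then (3.2) gives $|\tilde z|\le2\sqrt{\mathfrak m_2}+o(1)$. Therefore $|\gamma-\phi^{1/2}\mathfrak m_1|\le2\sqrt{\mathfrak m_2}-\kappa/2$.

For small $c_0$ and $|z-\gamma|\le c_0$, the two roots of the quadratic in (3.2) thus have imaginary parts of order one and of opposite signs. So $m$ is within $O(\phi^{-1/2})$ of the upper root, and $\operatorname{Im}m\asymp1$.

Differentiating (1.1) gives $m'(1-\mathfrak m_2m^2+o(1))=m^2$. As $|1-\mathfrak m_2m^2|\ge\mathfrak m_2(\operatorname{Im}m)^2$, we get $|m'|\lesssim1$. The claims follow from $n\delta=-\phi^{-1/2}zm$ and $\phi^{-1/2}z=\mathfrak m_1+o(1)$. ∎

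### 3.2 Asymptotic distributions of the statistics

Set
$$
\mathsf v(g)=\frac1{2\pi^2}\iint\frac{(g(s)-g(t))^2}{(s-t)^2}\,\mathrm ds\,\mathrm dt .
$$

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Fix $\kappa,\tau_1,\tau_2>0$ and a compactly supported real $C^1$ function $g$ with Lipschitz derivative. If*
$$
\gamma_-+\kappa\le\gamma\le\gamma_+-\kappa,\qquad n^{-1+\tau_2}\le\eta_0\le n^{-\tau_1}, \tag{3.3}
$$
*then*
$$
\mathbb T(g)-\mathsf M(g)\Rightarrow\mathcal N(0,\mathsf v(g)).
$$
*This remains true if $(\gamma,\eta_0)$ is random, independent of $X$, and satisfies (3.3) with probability tending to one. It also remains true if the sample mean is subtracted from the observations in the definition of $\mathcal Q$.*

*Proof.* See Sections A.2 and A.3. ∎

In [6], the statistics $\mathbb T_x$ and $\mathbb T_y$ are computed from two independent samples of size $n$, with covariances $\Sigma_1$ and $\Sigma_2$. The location $\gamma$ comes from a third independent sample. The test function is $g_0(x)=x\mathcal K(x)$, where $\mathcal K$ is the cutoff in [6, (2.3)]. It is compactly supported and has a Lipschitz derivative. Applying Theorem 3.1 to each sample gives [6, Theorem 3.1], with $\mathsf M_x,\mathsf M_y$ the two values of $\mathsf M(g_0)$.

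**Corollary 3.1.** *If Assumption 3.1 and (3.3) hold for both samples, then $\mathbb T_x-\mathsf M_x$ and $\mathbb T_y-\mathsf M_y$ each converge in distribution to $\mathcal N(0,\mathsf v(g_0))$.*

**Remark 3.1.** Three points in the statement of [6] need comment.

First, the variance printed in [6, (2.6)] is $\mathsf v(\mathcal K)$. This is a misprint for $\mathsf v(g_0)$: the formula in [7, Corollary 3.9], on which [6] relies, involves the test function itself.

Second, [6] writes the bulk condition as $\gamma_-<\gamma<\gamma_+$. We read it with a fixed margin $\kappa$. This is the condition under which [7, Corollary 3.9(1)] gives the variance, and the one used in the proof in [6]. Some margin is needed. A different variance formula holds at $\gamma=\gamma_+$ by [7, Corollary 3.9(2)], and moving $\gamma$ inward by $n^{-3}$ changes the statistic by $o(1)$.

Third, [6] defines its statistics with the sample mean subtracted, but proves the theorem without the subtraction. We treat both versions. As in the local laws used there, $p$ is polynomial in the split sample size $n$.

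## 4 Discussions

The assumption $p\gg n$ simplifies the proof in two places. It makes (1.1) nearly quadratic. It also gives the decomposition (A.14), which replaces both an entrywise local law and a two-resolvent local law. The averaged local law, Lemma A.2, uses only Lemma 3.1 and moment bounds for quadratic forms. We have not treated the spectral edges or the power analysis in [6].

## Appendix A. Technical proof

We assume the hypotheses of Theorem 3.1, with $\gamma$ and $\eta_0$ deterministic. This loses nothing. Convergence along every sequence satisfying (3.3) makes the characteristic functions converge uniformly over (3.3), so the random case follows by conditioning.

### A.1 Preliminary results

An event holds *with high probability* if its complement has probability $O(n^{-D})$ for every $D$. We write $Z\prec b$, or $Z=O_\prec(b)$, if $|Z|\le n^\epsilon b$ with high probability for every $\epsilon>0$. Let $\mathbb E_{k-1}$ denote expectation given $x_1,\dots,x_{k-1}$.

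Apart from the existence of $\varrho$, we quote four classical results.

- **Quadratic forms** [2, Lemma B.26]. For deterministic complex $B$ and $q\ge2$, we have $\|\mathsf q_k(B)\|_{L^q}\lesssim_q\|B\|_F$.
- **Burkholder's inequality** [2, Lemma 2.12], combined with Minkowski's. For martingale differences $d_k$ and $q\ge2$, we have $\|\sum d_k\|_{L^q}^2\lesssim_q\sum\|d_k\|_{L^q}^2$.
- **The martingale CLT** [11, Corollary 3.1]. Consider an array of real martingale differences. If $\sum\mathbb E_{k-1}d_k^2$ tends to a constant $\mathsf v$ and $\sum\mathbb E_{k-1}d_k^4$ tends to $0$, both in probability, then $\sum d_k\Rightarrow\mathcal N(0,\mathsf v)$.
- **The Hanson–Wright inequality** [19]. Let $y\in\mathbb R^p$ have independent standardized coordinates with sub-Gaussian norms at most $b$, and let $\|H\|\le1$. Then $\mathbb P(|y^\top Hy-\operatorname{Tr}H|>t)\le2\exp(-c\min\{t^2/(b^4p),\,t/b^2\})$ for an absolute constant $c>0$.

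Suppose the matrices $B_k$ are predictable and $\|B_k\|_F\le b_k$ with high probability, where the $b_k$ are deterministic. Replace $B_k$ by $0$ when this bound fails. The first two results and Markov's inequality then give
$$
\mathsf q_k(B_k)\prec b_k,\qquad \sum_k\mathsf q_k(B_k)\prec\Big(\sum_kb_k^2\Big)^{1/2},\qquad \sum_k(1-\mathbb E_{k-1})\mathsf q_k(B_k)^2\prec\Big(\sum_kb_k^4\Big)^{1/2}. \tag{A.1}
$$
For predictable symmetric $B$, a direct expansion gives
$$
\mathbb E_{k-1}\mathsf q_k(B)^2=2\operatorname{Tr}B^2+O\Big(\sum_i|B_{ii}|^2\Big). \tag{A.2}
$$

**Lemma A.1.** *For deterministic real symmetric $H$ with $\|H\|\lesssim1$, we have $\|X^\top HX-(\operatorname{Tr}H)I\|\prec N$. In particular, $\|X\|^2\prec p$.*

*Proof.* This is the standard net argument. Fix $\epsilon>0$, truncate the entries at $n^\epsilon$, and standardize them again. For any fixed $D$, with high probability this changes every entry by $O(n^{-D})$. So we may assume $|x_{ij}|\le2n^\epsilon$.

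For a unit vector $u\in\mathbb R^n$, the coordinates of $Xu$ are independent and standardized. By Hoeffding's lemma their sub-Gaussian norms are $O(n^\epsilon)$. The Hanson–Wright inequality gives $|u^\top X^\top HXu-\operatorname{Tr}H|\le n^{3\epsilon}N$ outside an event of probability $2\exp(-cn^{1+\epsilon})$. Take a union bound over a $1/4$-net of the sphere with at most $9^n$ points. ∎

For a small fixed $\tau>0$, let
$$
\mathbf S=\{z:|z-\gamma|\le c_0,\ \eta\ge n^{-1+\tau}\},\qquad \Psi_k=(nh_k)^{-1/2}.
$$
On $\mathbf S$, Lemma 3.1 gives $h_k\asymp\eta+(n-k)/n$ and $\Psi_k\lesssim n^{-\tau/2}$. Comparison with an integral gives, for fixed $b>0$,
$$
\sum_{j\le k}\frac1{nh_j^{1+b}}\lesssim h_k^{-b}.\qquad\text{In particular,}\quad \sum_k\Psi_k^3\lesssim\Psi_n,\quad\sum_k\Psi_k^4\lesssim\Psi_n^2. \tag{A.3}
$$
With high probability, the traces and quadratic forms estimated below are Lipschitz on $\mathbf S$ with constant $n^{O(1)}$. By a union bound over a polynomial grid, the estimates we prove for fixed $z$ and $k$ therefore hold for all $z$ and $k$ simultaneously.

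**Lemma A.2 (Local law).** *For $z\in\mathbf S$ and deterministic $B$ with $\|B\|\lesssim1$,*
$$
\operatorname{Tr}B(K_k^{-1}-K_0^{-1})\prec h_k^{-1},\qquad \operatorname{Tr}(R_k-K_0^{-1})\prec h_k^{-1}.
$$
*Moreover, $\|R_k\|_F^2\lesssim n/h_k$ with high probability. Consequently $\zeta_k\prec\Psi_k$ and $\xi_k=\zeta_k+O_\prec(\Psi_k^2)$.*

*Proof.* Let $D_k=\operatorname{Tr}(K_k^{-1}-K_0^{-1})$, and let $\chi_k$ be the indicator of the predictable event $|D_{k-1}|\le n\Psi_k$.

Suppose $\chi_k=1$. By (2.1) and (2.2), $\|K_{k-1}^{-1}\|_F^2\lesssim n/h_k$. We also have $R_k-K_{k-1}^{-1}=\delta R_kK_{k-1}^{-1}$ and $\|\delta R_k\|\lesssim\Psi_k^2$. Hence
$$
\|R_k\|_F^2\lesssim n/h_k,\qquad \operatorname{Tr}(R_k-K_0^{-1})=D_{k-1}+O(h_k^{-1}). \tag{A.4}
$$
By (A.1), it follows that $\xi_k=\zeta_k+\delta D_{k-1}+O(\Psi_k^2)\prec\Psi_k$.

Put $\beta_k=\delta\operatorname{Tr}R_kBR_k$. Then $|\beta_k|\lesssim h_k^{-1}$ and $\|\delta R_kBR_k\|_F\lesssim\Psi_k/h_k$. Using (2.4) and $K_{k-1}^{-1}=R_k-\delta R_k^2+\delta^2R_k^2K_{k-1}^{-1}$, we find
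$$
\begin{aligned}
\operatorname{Tr}B(K_k^{-1}-K_{k-1}^{-1})&=\beta_k-\frac{\beta_k+\delta\,\mathsf q_k(R_kBR_k)}{1+\xi_k}+O(\Psi_k^2/h_k)\\
&=\delta\,\mathsf q_k(\beta_kR_k-R_kBR_k)+\delta\beta_kD_{k-1}+O_\prec(\Psi_k^2/h_k).
\end{aligned}
$$
Multiply by $\chi_k$ and sum. By (A.1) and (A.3), the quadratic forms and the errors both sum to $O_\prec(h_k^{-1})$. Thus
$$
\sum_{j\le k}\chi_j\operatorname{Tr}B(K_j^{-1}-K_{j-1}^{-1})=\sum_{j\le k}\chi_j\delta\beta_jD_{j-1}+O_\prec(h_k^{-1}). \tag{A.5}
$$

Take $B=I$. If $\chi_j=1$, then (2.1), (2.2) and (A.4) give
$$
|\delta\beta_j|\le\frac{|\delta|^2\operatorname{Im}\operatorname{Tr}R_j}{h_j}\le\frac{|\operatorname{Im}\delta|+O(\Psi_j/n)}{h_j}=\frac{h_{j-1}-h_j}{h_j}+O\Big(\frac{\Psi_j}{nh_j}\Big).
$$
The last term contributes $\sum_{j\le k}O(\Psi_j^2/h_j)=O(h_k^{-1})$ to (A.5). Fix $0<\epsilon<\tau/2$. With high probability, every $k$ with $\chi_1=\dots=\chi_k=1$ therefore satisfies
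$$
|D_k|\le\frac{n^\epsilon}{h_k}+U_k,\qquad U_k:=\sum_{j\le k}\frac{h_{j-1}-h_j}{h_j}|D_{j-1}|.
$$
For such $k$, the same inequality at $k-1$ gives
$$
h_kU_k=h_kU_{k-1}+(h_{k-1}-h_k)|D_{k-1}|\le h_{k-1}U_{k-1}+n^\epsilon\log\frac{h_{k-1}}{h_k}.
$$
Summing, we obtain $|D_k|\lesssim n^\epsilon(\log n)/h_k=o(n\Psi_k)$, so that $\chi_{k+1}=1$.

Since $D_0=0$, induction shows that all $\chi_k$ equal $1$ with high probability, and that $D_k\prec h_k^{-1}$. For general $B$ we now have $\delta\beta_jD_{j-1}\prec(nh_j^2)^{-1}$. The lemma follows from (A.3)–(A.5). ∎

### A.2 Proof of Theorem 3.1

Let $\operatorname{supp}g\subset[-L,L]$. Choose
$$
\theta=n^{-\min\{\alpha-1,\tau_1,\tau_2\}/6},\qquad\text{so that}\qquad \phi^{-1}+\eta_0+(n\eta_0)^{-1}\lesssim\theta^6.
$$
From now on
$$
\eta=\theta\eta_0,\qquad z_s=\gamma+\eta_0s+\mathrm i\eta\quad(|s|\le L),\qquad \ell=\lceil n\eta_0/\theta\rceil,\qquad k_0=n-\ell .
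$$
For $\tau<\tau_2/2$, the discs of radius $\eta/2$ about the points $z_s$ lie in $\mathbf S$. On these discs $\Psi_n\lesssim\theta^{5/2}$.

#### A.2.1 Proof of the main theorem

The following lemma, proved in Section A.2.2, determines the mean and the variance.

**Lemma A.3.** *Put $\widehat R_k(s)=\delta(z_s)R_k(z_s)$. There is a deterministic number $\omega$, independent of $s$ and $t$, such that uniformly in $s,t\in[-L,L]$,*
$$
\sum_{k>k_0}\sum_i|\widehat R_k(s)_{ii}|^2\prec\theta,\qquad \sum_{k>k_0}\operatorname{Tr}\widehat R_k(s)\widehat R_k(t)\prec\theta, \tag{A.6}
$$
$$
\sum_{k>k_0}\operatorname{Tr}\widehat R_k(s)\overline{\widehat R_k(t)}=\omega-\log(s-t+2\mathrm i\theta)+O_\prec(\theta). \tag{A.7}
$$

**Step one: smoothing.** For $y>0$, let
$$
\mathcal I(y)=\frac{\eta_0}\pi\int g(s)\operatorname{Im}\mathcal Y\big(\gamma+\eta_0(s+\mathrm iy)\big)\,\mathrm ds .
$$
This is $\mathbb T-\mathsf M$ evaluated at the convolution of $g$ with the Poisson kernel of width $y$. Hence $\mathcal I(0+)=\mathbb T(g)-\mathsf M(g)$. The Cauchy–Riemann equations and integration by parts give
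$$
\mathcal I'(y)=-\frac{\eta_0}\pi\int g'\operatorname{Re}\mathcal Y\,\mathrm ds,\qquad \mathcal I''(y)=-\frac{\eta_0}\pi\int g''\operatorname{Im}\mathcal Y\,\mathrm ds .
$$

By (2.3) and Lemma A.2, $\mathcal Y(E+\mathrm iv)\prec1/v$ on $\mathbf S$. A standard monotonicity argument (cf. [9]) extends the bound on $\operatorname{Im}\mathcal Y$ to all smaller $v>0$. Indeed, $v\operatorname{Im}\sum_j(\lambda_j-E-\mathrm iv)^{-1}$ increases with $v$, and is $O(n^\tau)$ at $v=n^{-1+\tau}$ with high probability. Below this height $nv|m|\lesssim n^\tau$ as well, and $\tau$ is arbitrary.

Thus $\mathcal I'(1)\prec1$ and $\sup_{0<y\le1}y|\mathcal I''(y)|\prec1$. Integrating twice,
$$
\mathbb T(g)-\mathsf M(g)=\mathcal I(\theta)+O_\prec(\theta). \tag{A.8}
$$

**Step two: keeping the last $\ell$ observations.** By Lemma A.2, with high probability every $\psi_k$ is defined throughout $\mathbf S$. So (2.6) gives $\mathcal Y=\mathcal Y_{k_0}-\sum_{k>k_0}\psi_k'$. The same lemma gives $\eta_0\mathcal Y_{k_0}(z_s)\prec\eta_0/h_{k_0}\lesssim\theta$. Integrating by parts,
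$$
\mathcal I(\theta)=\frac1\pi\operatorname{Im}\int g'(s)\sum_{k>k_0}\psi_k(z_s)\,\mathrm ds+O_\prec(\theta). \tag{A.9}
$$

**Step three: expanding the logarithms.** In the Taylor expansion of $\psi_k$, the linear terms add up to $\xi_k-\delta\operatorname{Tr}(R_k-K_0^{-1})=\zeta_k$ exactly. By Lemma A.2 and $\|\delta R_k\|\lesssim\Psi_k^2$,
$$
\psi_k=\zeta_k-\tfrac12\zeta_k^2+\tfrac12\operatorname{Tr}\widehat R_k^2+O_\prec(\Psi_k^3).
$$
Sum over $k>k_0$. By (A.3), the errors total $O_\prec(\Psi_n)$. By (A.1) and (A.3), replacing $\zeta_k^2$ by $\mathbb E_{k-1}\zeta_k^2$ costs $O_\prec(\Psi_n)$. By (A.2) and (A.6), the second order terms then total $O_\prec(\theta)$.

So $\sum_{k>k_0}\psi_k=\sum_{k>k_0}\zeta_k+O_\prec(\theta)$. Together with (A.8) and (A.9), this gives
$$
\mathbb T(g)-\mathsf M(g)=\sum_{k>k_0}\mathsf q_k(B_k)+O_\prec(\theta),\qquad B_k:=\frac1\pi\int g'(s)\operatorname{Im}\widehat R_k(s)\,\mathrm ds. \tag{A.10}
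$$

**Step four: the martingale CLT.** The matrices $B_k$ are real, symmetric and predictable, and $\|B_k\|_F\prec\Psi_k$ (with $\Psi_k$ evaluated at $z_0$). Hence
$$
\sum_{k>k_0}\mathbb E_{k-1}\mathsf q_k(B_k)^4\lesssim\sum_{k>k_0}\|B_k\|_F^4\prec\Psi_n^2 .
$$
For symmetric matrices, $2\operatorname{Tr}(\operatorname{Im}A\operatorname{Im}B)=\operatorname{Re}\operatorname{Tr}(A\overline B-AB)$. So (A.2), Lemma A.3 and $\int g'=0$ give
$$
\sum_{k>k_0}\mathbb E_{k-1}\mathsf q_k(B_k)^2=-\frac1{\pi^2}\iint g'(s)g'(t)\log|s-t+2\mathrm i\theta|\,\mathrm ds\,\mathrm dt+O_\prec(\theta). \tag{A.11}
$$
By dominated convergence, the main term tends to
$$
-\frac1{\pi^2}\iint g'(s)g'(t)\log|s-t|\,\mathrm ds\,\mathrm dt=\frac1{2\pi^2}\int|u|\,|\hat g(u)|^2\,\mathrm du=\mathsf v(g). \tag{A.12}
$$
Here $\hat g(u)=\int g(s)e^{-\mathrm ius}\mathrm ds$, and both equalities follow from Plancherel's identity. The martingale CLT applied to (A.10) proves the theorem for $\mathcal Q$. ∎

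#### A.2.2 Proof of Lemma A.3

Put $\Lambda^2=n/\eta$. Then
$$
\|R_k\|_F\prec\Lambda,\qquad \ell|\delta|^2\Lambda^2\asymp\theta^{-2}. \tag{A.13}
$$
Fix $k>k_0$, and write $R=R_k$ and $X_*=(x_1,\dots,x_{k-1})$. Extend $R$ and $\delta$ to the lower half-plane by complex conjugation. Let $z=z_s$ and $w\in\{z_t,\overline{z_t}\}$.

Multiplying $RR^{-1}=I$ on the right by $\Sigma/z$ gives
$$
R=VX_*^\top\Sigma+W,\qquad V=\frac{RX_*}{zN},\qquad W=\frac{((n-k)\delta R-I)\Sigma}{z}. \tag{A.14}
$$
Since $|z|N\asymp p$ and $\|X_*\|^2\prec p$, we have
$$
\|V\|_F\prec\Lambda/\sqrt p,\qquad \|W\|_F\prec\phi^{-1/2}(\Lambda+\sqrt p)=(\phi^{-1/2}+\sqrt\eta)\Lambda\lesssim\theta^3\Lambda .
$$

*Diagonal entries.* Lemma A.1 with $H=\Sigma e_ie_i^\top\Sigma$ gives $\|X_*^\top\Sigma e_i\|^2\prec N$. Hence
$$
\sum_i|R_{ii}|^2\prec N\|V\|_F^2+\|W\|_F^2\prec\theta^3\Lambda^2 .
$$
By (A.13), this proves the first bound in (A.6).

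*Replacing $T$ by a scalar.* Let $a=\mathfrak m_1/\mathfrak m_2$. The matrix $H=\Sigma(T-aI)\Sigma$ has trace zero, so $\|X_*^\top HX_*\|\prec N$ by Lemma A.1. Use (A.14) for $R(z)$ and its transpose for the symmetric matrix $R(w)$. This gives
$$
\operatorname{Tr}R(z)(T-aI)R(w)\prec N\Lambda^2/p+\theta^3\Lambda^2\lesssim\theta^3\Lambda^2 .
$$
The resolvent identity therefore becomes
$$
\big[a(z-w)-(n-k)(\delta(z)-\delta(w))\big]\operatorname{Tr}R(z)R(w)=\operatorname{Tr}R(z)-\operatorname{Tr}R(w)+O_\prec(|z-w|\theta^3\Lambda^2). \tag{A.15}
$$
On the discs of radius $\eta/2$ about the points $z_s$, Lemma A.2 and (2.2) give
$$
\operatorname{Tr}R=1/\delta-N+O_\prec(1/\eta). \tag{A.16}
$$

*The case $w=z_t$.* The bracket in (A.15) equals $(a+O(\ell/n))(z-w)$, and $\ell/n=o(1)$. By (A.16) and Cauchy's estimate, $(\operatorname{Tr}R)'\prec n+\eta^{-2}\lesssim\theta^5\Lambda^2$ on the segment from $z$ to $w$. Hence $\operatorname{Tr}R(z)R(w)\prec\theta^3\Lambda^2$, which extends to $z=w$ by continuity. By (A.13), this proves the second bound in (A.6).

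*The case $w=\overline{z_t}$.* Put
$$
\delta_*=\delta(z_0),\qquad d=|\operatorname{Im}\delta_*|,\qquad A_k=a(z-w)+2\mathrm i(n-k)d .
$$
Then $\operatorname{Im}A_k\asymp h_k$, and $\delta(z_s)=\delta_*+O(\eta_0/n)$ for all $|s|\le L$. So the bracket in (A.15) is $A_k(1+O(\eta_0))$. By (A.16), the right side of (A.15) is
$$
\frac{2\mathrm id}{|\delta_*|^2}+O_\prec\big(n\eta_0+\eta^{-1}+\eta_0\theta^3\Lambda^2\big)=\frac{2\mathrm id}{|\delta_*|^2}\big(1+O_\prec(\theta^2)\big).
$$
Since $A_{k-1}=A_k+2\mathrm id$ and $d/|A_k|\lesssim\Psi_k^2$, we obtain
$$
\operatorname{Tr}\widehat R_k(s)\overline{\widehat R_k(t)}=\frac{2\mathrm id}{A_k}\big(1+O_\prec(\theta^2)\big)=\log A_{k-1}-\log A_k+O_\prec(\theta^2\Psi_k^2+\Psi_k^4).
$$
As $\sum_k\Psi_k^2\lesssim\log n$, the sum over $k>k_0$ is $\log A_{k_0}-\log A_n+O_\prec(\theta^2)$. Finally,
$$
A_{k_0}=2\mathrm i\ell d\,(1+O(\theta)),\qquad A_n=a\eta_0(s-t+2\mathrm i\theta).
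$$
This proves (A.7), with $\omega=\log(2\mathrm i\ell d/(a\eta_0))$. ∎

### A.3 Subtracting the sample mean

This section is needed only for the last sentence of Theorem 3.1. Put
$$
\mathbf s_k=x_1+\dots+x_k,\qquad r_k=\frac kN+(n-k)\delta-\frac{\mathbf s_k^\top K_k^{-1}\mathbf s_k}{N^2},\qquad\text{so that}\quad r_0=n\delta .
$$
The centered matrix is $\mathcal Q^\circ=\mathcal Q-\Sigma^{1/2}\mathbf s_n\mathbf s_n^\top\Sigma^{1/2}/(nN)$. Let $\mathcal Y^\circ$ be its analogue of $\mathcal Y$.

By interlacing, $|\mathcal Y^\circ-\mathcal Y|\le\pi/\operatorname{Im}z$. So Step one applies to $\mathcal Y^\circ$ as well. Moreover, $\det(\mathcal Q^\circ-z)/\det(\mathcal Q-z)=Nr_n/n$, which gives $\mathcal Y^\circ-\mathcal Y=-r_n'/r_n$.

It suffices to prove that
$$
r_n=n\delta+O_\prec(\Psi_n)\quad\text{on }\mathbf S. \tag{A.17}
$$
Indeed, Lemma 3.1 and Cauchy's estimate then give $\eta_0r_n'/r_n\prec\eta_0+\Psi_n/\theta\lesssim\theta$ at the points $z_s$. Thus $\mathcal I(\theta)$ changes by $O_\prec(\theta)$.

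Let $u_k=R_k\mathbf s_{k-1}/N$, a predictable vector. Substituting (2.4) into the definition of $r_k$ gives
$$
r_k-r_{k-1}=\delta\Big[\frac{(1-x_k^\top u_k)^2}{1+\xi_k}-1-u_k^\top(I+\delta R_k)^{-1}u_k\Big].
$$
The first inequality in (2.1) gives $h_{k-1}\|K_{k-1}^{-1}\mathbf s_{k-1}/N\|^2\le|r_{k-1}|$. Also $u_k=(I+\delta R_k)K_{k-1}^{-1}\mathbf s_{k-1}/N$. On the predictable event $|r_{k-1}-r_0|\le1$, we therefore have $|\delta|(1+\|u_k\|^2)\lesssim\Psi_k^2$.

The bound for quadratic forms, applied to $u_ku_k^*$, shows that the conditional $L^q$ norms of $x_k^\top u_k$ are $O(\|u_k\|)$. Since $\xi_k\prec\Psi_k$, on this event
$$
r_k-r_{k-1}=\delta\big[\mathsf q_k(u_ku_k^\top)-2x_k^\top u_k\big]+O_\prec(\Psi_k^3).
$$
Multiplied by the indicator of the event, the first term is a martingale difference with $L^q$ norms $O(\Psi_k^2)$. By Burkholder's inequality and (A.3), $r_k-r_0=O_\prec(\Psi_n)$ up to and including the first $k$ with $|r_k-r_0|>1$. With high probability there is therefore no such $k$, and (A.17) follows. ∎
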